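# Direct Alignment with Unequally Represented User Types

Claude

*Autonomous unpublished manuscript*

## Abstract

When user types are equally represented, one label from each type on every comparison suffices to learn the policy that is optimal for the average reward. We determine how far this extends to arbitrary known weights. We consider a fixed number $n\ge2$ of Bradley–Terry types with bounded but otherwise arbitrary reward differences. Each type gives $m$ independent labels per comparison, and the optimal policy lies in a known finite class.

Suppose $X=\log(1/\varepsilon)/m$ exceeds a constant. For the worst weights, learning average reward differences to accuracy $\varepsilon$ takes $(1/\varepsilon)^D$ comparisons, where $D=X^{2^{n-1}-1}$ up to powers of $\log X$. This holds down to $m=(\log(1/\varepsilon))^{1-2^{1-n}}$, up to powers of $\log\log(1/\varepsilon)$. Below that point, no number of comparisons suffices. The lower bound applies to every algorithm, even with two candidate policies and nearly equal weights. An explicit direct loss attains the upper bound for every weight vector.

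## 1 Introduction

People disagree about which responses are best, and the groups that disagree are rarely of equal size. A natural target for a single policy is the reward averaged over user types, weighted by their shares of the population. Anonymous preferences do not determine this average [1, 2, 3].

Shirali et al. [1] show that annotator information can. If each type labels each comparison, a rescaled DPO loss on the unanimous samples learns the optimal policy consistently. They also show that, with more than three types, every consistent direct loss discards the remaining samples. Both results assume equally represented types.

We examine what survives without that assumption. Consistency can fail already with two types, so we allow $m$ labels per type and ask how many comparisons are needed for accuracy $\varepsilon$. The debiased estimators of Aiyer and Shao [4] work with $m=O(\log(1/\varepsilon))$, which is optimal when each sample comes from one random user. Hearing from all types on the same comparison is more informative, and it leaves room for a smaller $m$.

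We find that a smaller $m$ is possible for all weights, and we identify its worst-case price. With bounded Bradley–Terry rewards, a realizable finite policy class, and $n$ types, the number of comparisons is

$$
(1/\varepsilon)^{\widetilde\Theta\left(X^{2^{n-1}-1}\right)},\qquad X=\frac{\log(1/\varepsilon)}{m}.
$$

Here $X$ is at least a large constant and $\widetilde\Theta$ hides powers of $\log X$. The formula holds until its exponent reaches roughly $m$, after which learning is impossible.

| Number of types | 2 | 3 | 4 | $n$ |
|---|---|---|---|---|
| Power of $X$ in the sample exponent | 1 | 3 | 7 | $2^{n-1}-1$ |
| Power of $\log(1/\varepsilon)$ in the smallest workable $m$ | 1/2 | 3/4 | 7/8 | $1-2^{1-n}$ |

The hard populations are nearly balanced. Their weights are proportional to $(1-\omega,1-\omega^2,\dots,1-\omega^{n-1},1)$ for a small $\omega$ depending on $\varepsilon$.

In summary, unequal weights create a tradeoff between labels and samples that binds every algorithm, including those that train personalized reward models. A direct loss achieves this tradeoff up to logarithmic factors in the exponent.

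## 2 Preliminaries

**Preference Model.** There are $n\ge2$ types with known weights $w_u>0$ summing to one. A *comparison* $x$ consists of a prompt and two responses $y_1,y_2$. Its *profile* $a(x)\in[-B,B]^n$ lists the reward differences $a_u=r^*(y_2;u)-r^*(y_1;u)$. Under the Bradley–Terry (BT) model, type $u$ prefers $y_2$ with probability $e^{a_u}/(1+e^{a_u})$.

Each type supplies $m$ labels, all independent given $x$. Let $S_u$ count the labels of type $u$ that favor $y_2$. These counts are sufficient for $a$, and

$$
\Pr{}_a(S=s)=\binom ms\frac{e^{s\cdot a}}{Z(a)},\qquad 
\binom ms:=\prod_u\binom m{s_u},\qquad Z(a):=\prod_u(1+e^{a_u})^m. \tag{1}
$$

The maximum-information setting of [1] is the case of $m=1$ and equal weights.

**Direct Alignment.** As in DPO [5], a policy $\pi$ induces the reward difference

$$
h_\pi(x)=\beta\log\frac{\pi(y_2)}{\pi_{\rm ref}(y_2)}-\beta\log\frac{\pi(y_1)}{\pi_{\rm ref}(y_1)}.
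$$

The policy maximizing the KL-regularized average reward induces $\theta(x):=w\cdot a(x)$. We identify each policy with its function $h_\pi$. A *direct loss* is a function $l(S,h(x))$, which is summed over the data and minimized over policies.

## 3 Problem Formulation

An *instance* consists of a distribution over comparisons, a profile map $x\mapsto a(x)$, and a finite class $\mathcal H$ of $[-B,B]$-valued functions containing $\theta$. Thus we model the optimal policy but place no further structure on individual rewards.

A learner receives $w$, $\mathcal H$, and $N$ independent samples $(x,S)$. It may output any function $\hat h$. Its error is $\|\hat h-\theta\|_2$ under the comparison distribution.

**Definition 3.1 (Sample complexity).** Let $N_w(\varepsilon,m)$ be the least $N$ for which some learner has error at most $\varepsilon$ with probability at least $2/3$ on every instance with $|\mathcal H|=2$. It is infinite if no such $N$ exists. Let $N^*(\varepsilon,m)=\sup_w N_w(\varepsilon,m)$.

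Restricting to two policies strengthens the lower bound. The upper bound will cover all finite classes.

Throughout, $n$ and $B>0$ are fixed. The positive constants $c,C$, and those in $O(\cdot)$, depend only on them and may change between occurrences. We order the types so that $w_n$ is largest, and write

$$
p=n-1,\qquad d=2^{p}-1,\qquad X=\frac{\log(1/\varepsilon)}m,\qquad \alpha_u=\frac{w_u}{w_n}\in(0,1]\quad(u\le p).
$$

For vectors, $|\cdot|$ is the maximum norm. Proofs appear in the appendices.

## 4 Implications of Unequal Representation

### 4.1 One Label from Every Type Is Not Enough

Take $w=(1/3,2/3)$, $m=1$, and $B\ge\log162$. Suppose the odds $(e^{a_1},e^{a_2})$ take the values

$$
(2,1),\qquad(1/8,4),\qquad(162,1/9)
$$

on comparisons in the proportions $217:1956:1467$. Every comparison has $\theta=\frac13\log2$. Yet each type votes for $y_2$ exactly half the time, since

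$$
217\cdot\tfrac13-1956\cdot\tfrac79+1467\cdot\tfrac{161}{163}=0,\qquad 1956\cdot\tfrac35-1467\cdot\tfrac45=0.
$$

The joint law of two fair bits is unchanged when both are flipped. Negating all rewards therefore preserves the law of $S$, while reversing the better response on every prompt.

### 4.2 A Lower Bound for Every Algorithm

More labels reduce this ambiguity. Our first theorem limits how quickly they can do so.

**Theorem 4.1.** There are $c,C>0$ with the following property. Suppose $X\ge C$, let $\omega=(4n\varepsilon)^{1/n}$, and let the weights satisfy $|\alpha_u-(1-\omega^u)|\le\varepsilon$ for all $u\le p$. Then

$$
N_w(\varepsilon,m)\ \ge\ (1/\varepsilon)^{c\,(X/\log^2X)^d}.
$$

If also $(X/\log^2X)^d\ge Cm$, then $N_w(\varepsilon,m)=\infty$.

The exponent $d$ arises as follows. By (1), a test between $\theta=0$ and $\theta=3\varepsilon$ gives a polynomial in the odds that changes sign between two nearby hyperplanes. A sample size of $(1/\varepsilon)^D$ lets this polynomial behave as if it had a zero of order $O(D)$ near the equal-weight hyperplane.

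The polynomial is $2\pi\mathrm i$-periodic in each $a_u$, but the true hyperplane is not. We show that each scale $\omega^u$ reduces the available order from $D$ to about $\sqrt{D/X}$. A sign change requires order about one to remain after $p$ reductions. This forces $D$ to be at least about $X^{2^p-1}$.

The weights in Theorem 4.1 depend on $\varepsilon$. The obstruction also occurs for fixed weights throughout the simplex.

**Corollary 4.2.** There is a dense $G_\delta$ set of weight vectors $w$, each of which satisfies

$$
N_w\big(\exp(-m^{1+1/d}\log^3m),\,m\big)=\infty\quad\text{for infinitely many }m.
$$

## 5 Direct Alignment with Arbitrary Weights

Can a direct loss reach this limit without any arithmetic assumption on the weights? It can, up to logarithmic factors in the exponent.

**Theorem 5.1.** There is $C>0$ with the following property. Suppose $X\ge C$ and $m\ge CX^d\log^{d+2}X$. For every $w$ there is a direct loss such that, on every instance and for every $\delta\in(0,1)$,

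$$
N\ \ge\ (1/\varepsilon)^{C(X\log X)^d}\log\frac{2|\mathcal H|}{\delta}
$$

samples ensure that, with probability at least $1-\delta$, every empirical minimizer over $\mathcal H$ has error at most $\varepsilon$.

### 5.1 The Loss

The loss uses a compactly supported density $\varphi$ and a real polynomial $\Psi(z)=\sum_j\psi_jz^j$ with $\Psi(1)=0$. With $m_0=\lfloor m/4\rfloor$, it is

$$
l(s,h)=-\frac{\psi_{s_n}}{\binom ms}\ \prod_{u\le p}\varphi(s_u-m_0-\alpha_us_n)\int_0^h e^{-s_n\xi/w_n}\,d\xi. \tag{2}
$$

Poisson summation splits its expected derivative into a main term and error terms indexed by $k\in\mathbb Z^p\setminus\{0\}$. The main term changes sign exactly at $h=\theta$. We choose $\varphi$ to damp the terms with large $k$, and place roots of $\Psi$ at points

$$
\zeta_k=e^{2\pi\mathrm i\,\alpha\cdot k}
$$

to control the others.

For arbitrary weights, these points may form nested clusters. Roots near $1$ weaken the main term, so they must be balanced by roots in the other clusters. Lemma A.2 shows that this balancing costs the same exponent $d$ that appears in the lower bound.

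### 5.2 How Many Labels Are Needed?

The two theorems give two different thresholds.

**Corollary 5.2.** As $\varepsilon\to0$:

1. $N^*(\varepsilon,m)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $m=\Omega(\log(1/\varepsilon))$.
2. The least $m$ for which $N^*(\varepsilon,m)$ is finite is within a factor $O((\log\log(1/\varepsilon))^2)$ of $(\log(1/\varepsilon))^{1-2^{1-n}}$.

## 6 Related Work

Our setting extends that of Shirali et al. [1], whose impossibility theorem for full feedback concerns decomposable losses and equal weights. Siththaranjan et al. [2] and Gölz et al. [3] study what is lost with anonymous preferences.

The closest quantitative result is due to Aiyer and Shao [4]. They prove that $\Theta(\log(1/\varepsilon))$ repeated comparisons are necessary and sufficient when each sample comes from one random user and task. Their lower bound does not apply when all types label the same comparison and the optimal policy is realizable. Corollary 5.2 shows that fewer labels then suffice, while the logarithm remains necessary for polynomial sample size.

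The profiles are incidental parameters in the sense of Neyman and Scott [6]. The derivative of (2) is an approximate moment condition, in the spirit of functional differencing [7] and its approximate version [8]. Coman and Poletsky [9] show that rational approximation of $\alpha$ governs how small a polynomial can be on the curve $(e^z,e^{\alpha z})$. Kadyrov and Lawrence [10] treat curves in higher dimensions. Our problem concerns sign changes across a hypersurface, uniformly in its exponents.

Several of our tools are classical. These include Le Cam's comparison of convex hulls [11], the extrapolation and interpolation technique of transcendence theory [12], products of sinc functions with fast decay [13], and lattice counting [14]. Our use of Poisson summation is inspired by sampling on quasicrystals [15].

## 7 Discussion and Conclusion

Equal representation is essential to learning from one label per type. For worst-case weights, halving $m$ multiplies the sample exponent by roughly $2^{2^{n-1}-1}$, until learning becomes impossible. Averaging personalized reward models can escape this bound only by using further structure in the individual rewards.

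The results have several limits. They concern high accuracy at fixed $n$ and $B$, and the constants are not optimized. Particular weights, such as equal ones, are much easier. Also, $m$ is a cap on the labels per type. The lower bound covers adaptive labeling under that cap, but not schemes that bound only the expected number of labels, as in [4]. Closing the logarithmic gaps and treating other preference models remain open.

## A Additional Statements

### A.1 Each Scale Takes a Square Root

Consider functions

$$
P(t,z)=\sum_k e^{k\cdot t}P_k(z),
$$

where $k$ ranges over integer vectors with $|k|\le m$ and each $P_k$ is entire. The vector $t$ may be empty. Put

$$
\|P\|_\rho=\max_k\max_{|z|\le\rho}|P_k(z)|.
$$

Given $\omega\in(0,1)$, say that $P$ has *order at most $D$ at scale $\rho$* if $P\not\equiv0$ and $\|P\|_{\rho/\omega}\le\omega^{-D}\|P\|_\rho$.

**Lemma A.1.** For each $b\in(0,1]$ there is $C_b\ge4$ with the following property. Let $\omega=e^{-mY}$ with $Y\ge C_b$, and let $1\le D\le2m$. If $P(t_1,t_2,\dots,z)$ has order at most $D$ at scale $\rho$, then for some $t_*\in[-b,b]$ the function

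$$
\widetilde P(t_2,\dots,z)=P(t_*,t_2,\dots,\rho t_*+z)
$$

has order at most $C_b\sqrt{D/Y}\,\log(DY)$ at scale $\omega\rho$.

*Proof.* Constants in this proof depend only on $b$. Rescale $z$ and $P$ so that $\rho=1$ and $\|P\|_1=1$. Hadamard's three-circles theorem gives

$$
\|P\|_r\le r^D\qquad(1\le r\le1/\omega). \tag{3}
$$

Fix $k_2,k_3,\dots$ at the values of an index attaining $\|P\|_1$, and define the function of two scalar variables

$$
F(t,z)=\sum_{|k_1|\le m}e^{k_1t}P_k(z).
$$

Let $K=\lceil\sqrt{DY}\rceil$ and $H=\lceil4D/K\rceil$. Then

$$
4D\le KH\le8m+K,\qquad (H-1)\log(1/\omega)\le4mK. \tag{4}
$$

Both $K$ and $KH$ are $O(\log(1/\omega))$. For large $Y$ we therefore have $16K\le\omega^{-1/2}$ and $8KH\le1/\omega$. We claim that

$$
\gamma:=\max_{t\in[-b,b],\ |z|\le\omega}|F(t,t+z)|\ \ge\ e^{-CmK\log K}. \tag{5}
$$

We may assume $\gamma\le1$.

**Step 1: Extend smallness to complex $t$.** Fix $|z|\le\omega$, and put $f(t)=F(t,t+z)$ and $r=2\pi K$. By (3), for $|t|\le4r$,

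$$
|f(t)|\le(2m+1)e^{m|t|}(1+|t|)^{2m}\le e^{CmK}.
$$

Apply the three-circles theorem to $f(b(\xi+\xi^{-1})/2)$ on $1\le|\xi|\le6r/b$. The inner circle maps onto $[-b,b]$, and the annulus maps into $|t|\le4r$. Every $t$ with $|t|\le r$ has a preimage satisfying $1\le|\xi|\le3r/b$. At that preimage, the inner circle has weight at least $\log2/\log(6r/b)$. Hence

$$
|F(t,t+z)|\le e^{CmK}\gamma^{c/\log K}\qquad(|t|\le2\pi K,\ |z|\le\omega). \tag{6}
$$

**Step 2: Use periodicity and interpolate.** Fix $t\in\mathrm i[0,2\pi]$. Since $F$ is $2\pi\mathrm i$-periodic in its first argument, (6) bounds $F(t,\cdot)$ at the $KH$ nodes

$$
z_{j,j'}=t+2\pi\mathrm ij+j'\omega/H,\qquad 0\le j<K,\quad0\le j'<H.
$$

All nodes have modulus at most $7K$. Nodes with the same $j$ are at least $\omega/H$ apart. The product of the distances from $z_{j,j'}$ to nodes with a different first index is at least

$$
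\big((2\pi)^{K-1}j!\,(K-1-j)!\big)^H\ge K^{(K-1)H}.
$$

Here we used $j!\,(K-1-j)!\ge(K-1)!/2^{K-1}\ge(K/2e)^{K-1}$. By (4), each Lagrange basis polynomial is therefore bounded on $|z|\le1$ by

$$
8^{(K-1)H}(8KH/\omega)^{H-1}\le e^{CmK}.
$$

Hermite's remainder formula, integrated over the circle of radius $1/\omega$, bounds the interpolation error on $|z|\le1$ by

$$
2(16K\omega)^{KH}(2m+1)\omega^{-D}\le2(2m+1)\omega^{D}\le\tfrac14.
$$

Consequently,

$$
|F(t,z)|\le\tfrac14+e^{CmK}\gamma^{c/\log K}\qquad(t\in\mathrm i[0,2\pi],\ |z|\le1).
$$

The Fourier coefficients of $F$ in $t$ obey the same bound. One of them has modulus $1$ at some $|z|\le1$. This proves (5).

**Step 3: Fix $t$.** Choose $t_*$ attaining the maximum in (5). Then $\|\widetilde P\|_\omega\ge e^{-CmK\log K}$, while (3) gives $\|\widetilde P\|_1\le(2m+1)e^m2^{2m}$. The order of $\widetilde P$ at scale $\omega$ is thus at most $CK\log K/Y$. Since $K\le2\sqrt{DY}$, the lemma follows. ∎

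### A.2 Balancing Nested Cosets

For a multiset $\mathcal K$, let $\mathcal K(E)$ count its elements in $E$, with multiplicity.

**Lemma A.2.** Let $\Lambda_1\subseteq\dots\subseteq\Lambda_g=\mathbb Z^p$ be subgroups with $g\le p+2$, and let $A\ge1$. There is a multiset $\mathcal K=-\mathcal K$ in $\mathbb Z^p$, of size $M\le CA^d$, such that:

1. Its only element in $\Lambda_1$ is $0$, with multiplicity one.
2. All its elements have norm at most $MA$.
3. $\mathcal K(k+\Lambda_i)\ge\mathcal K(\Lambda_i)-|k|/A$ for all $i$ and all $k\in\mathbb Z^p$.

*Proof.* Define recursively

$$
M_j=1+2\sum_{i<j}M_i\,\#(E_i\cap\Lambda_j),\qquad \rho_j=M_jA.
$$

Here $E_j$ contains one vector of norm at most $\rho_j$ from each nonzero coset of $\Lambda_j$ that has such a vector. Let $\mathcal K$ consist of $0$ together with $M_i$ copies of both $k$ and $-k$, for every $i$ and every $k\in E_i$.

For $i\ge j$, the set $E_i$ misses $\Lambda_j$. Thus $\mathcal K(\Lambda_j)=M_j$, the $M_j$ are nondecreasing, and $M=M_g$. Properties 1 and 2 follow. Property 3 is immediate if $k\in\Lambda_i$ or $|k|>\rho_i$. Otherwise, $k+\Lambda_i$ received at least $M_i$ elements by construction.

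It remains to bound $M$. We write $\lesssim$ for inequality up to a factor depending only on $p$.

**A counting fact.** For a subgroup $\Lambda\subseteq\mathbb Z^p$, write $\Lambda[\rho]=\{k\in\Lambda:|k|\le\rho\}$. If $\rho\ge1$ and $\Lambda[\rho]$ spans a space of dimension $q$, then

$$
\#\Lambda[\rho]\lesssim\rho^q,\qquad (\rho'/\rho)^q\,\#\Lambda[\rho]\lesssim\#\Lambda[\rho']\quad(\rho'\ge\rho/2). \tag{7}
$$

The first bound follows by projecting injectively onto $q$ coordinates.

For the second, choose $v_1,\dots,v_q\in\Lambda[\rho]$ spanning the largest volume. Every element of $\Lambda[\rho]$ has coordinates in $[-1,1]$ in this basis. The translates of $\Lambda[\rho]$ by $3\sum_i z_iv_i$, for integers $0\le z_i<\lceil\rho'/\rho\rceil$, are therefore disjoint. They lie in $\Lambda[9p\rho']$. Covering this set by $O(1)$ cubes of side $\rho'$ and taking differences within each cube gives $\#\Lambda[9p\rho']\lesssim\#\Lambda[\rho']$.

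**Induction.** We show that for each $j$ there is an integer $0\le q_j\le\dim\operatorname{span}\Lambda_j[2\rho_j]$ such that

$$
M_j\lesssim A^{2^{q_j}-1},\qquad \frac{M_j\,\rho^{q_j}}{\#\Lambda_j[\rho]}\lesssim A^{2^{q_j}-1}\quad(\rho\ge\rho_j). \tag{8}
$$

If $M_j=1$, take $q_j=0$. Otherwise, let $i<j$ give the largest term in the sum defining $M_j$. The sets $k+\Lambda_i[\rho_i]$, for $k\in E_i\cap\Lambda_j$, are disjoint subsets of $\Lambda_j[2\rho_i]$. By (8) for $i$,

$$
M_j\lesssim M_i\frac{\#\Lambda_j[2\rho_i]}{\#\Lambda_i[\rho_i]}\lesssim A^{2^{q_i}-1}\rho_i^{-q_i}\,\#\Lambda_j[2\rho_i].
$$

Set $q_j=\dim\operatorname{span}\Lambda_j[2\rho_i]$. This is at least $q_i$ and at most $\dim\operatorname{span}\Lambda_j[2\rho_j]$. By (7), both left-hand sides in (8) are

$$
\lesssim A^{2^{q_i}-1}\rho_i^{\,q_j-q_i}\lesssim A^{2^{q_i}(1+q_j-q_i)-1}\le A^{2^{q_j}-1}.
$$

We used $\rho_i\lesssim A^{2^{q_i}}$ and $1+q\le2^q$ for integers $q\ge0$. There are at most $p+2$ steps, so the constants depend only on $p$. Taking $j=g$ and using $q_g\le p$ completes the proof. ∎

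## B Missing Proofs

### B.1 Proof of Theorem 4.1

**Step 1: Reduce to mixtures.** Let $\mathcal C_0$ and $\mathcal C_1$ be the convex hulls of the laws (1), over profiles with $w\cdot a=0$ and $w\cdot a=3\varepsilon$ respectively. Both are compact. Let $\kappa$ be their total variation distance, attained by mixing distributions $\mu_0,\mu_1$.

Take $U$ equally likely prompts with two responses each, and let $\mathcal H$ consist of the constants $0$ and $3\varepsilon$. Under hypothesis $j$, assign each prompt an independent profile from $\mu_j$. Every such assignment is a valid instance.

Given that the $N$ sampled prompts are distinct, their counts are independent draws from the corresponding mixture. The two laws of the data are therefore within total variation $N\kappa+N^2/U$. No output is within $\varepsilon$ of both constants, so a successful learner requires this quantity to be at least $1/3$. Letting $U\to\infty$ gives

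$$
N_w(\varepsilon,m)\ge1/(3\kappa), \tag{9}
$$

with $N_w=\infty$ if $\kappa=0$.

**Step 2: Obtain a function with a nearby zero.** Suppose $\kappa>0$. By the minimax theorem, after subtracting a constant, there is a function $f$ with $|f|\le1$ whose expectation is at most $-\kappa/2$ on $\mathcal C_0$ and at least $\kappa/2$ on $\mathcal C_1$.

Use the coordinates $t=(a_1,\dots,a_p)$ and $z=\sum_{u\le n}a_u$. Then

$$
P(t,z):=Z(a)\,\mathbb E_af(S)=\sum_s\binom msf(s)\,e^{\sum_{u\le p}(s_u-s_n)t_u}\,e^{s_nz}
$$

has the form considered in Appendix A.1.

Let $b=\min\{1,B/(2p)\}$ and fix $t\in[-b,b]^p$. As $\theta$ runs from $0$ to $3\varepsilon$, the profile with $a_n=\theta/w_n-\alpha\cdot t$ stays in $[-B,B]^n$, and $P$ changes sign. Along this segment,

$$
\Big|z-\sum_{u\le p}\omega^ut_u\Big|\le3n\varepsilon+p\varepsilon\le\omega^n.
$$

Thus, for every $t\in[-b,b]^p$,

$$
g_t(z):=P\Big(t,\ \sum_{u\le p}\omega^ut_u+z\Big)\quad\text{has a zero in }|z|\le\omega^n. \tag{10}
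$$

**Step 3: Bound the initial order.** Write $\omega=e^{-mY}$. For large $X$, we have $X/(2n)\le Y\le X/n$. Set

$$
Y_1=\frac{Y}{4(2^pC_b\log Y)^2}\ge1,\qquad D_u=Y_1^{\,2^{p-u}-1}\quad(0\le u\le p).
$$

Each $P_k$ is a polynomial of degree at most $m$ in $e^z-1$. Under the map $z\mapsto e^z-1$, the image of $|z|\le\omega$ contains the disc of radius $\omega/2$, and the image of $|z|\le1$ lies in the disc of radius $2$. Hence $\|P\|_1\le(4/\omega)^m\|P\|_\omega$, and $P$ has order at most $2m$ at scale $\omega$.

We also have $\|P\|_1\le e^{Cm}$. Since $|P(0,0)|\ge\kappa/2$, we have $\|P\|_\omega\ge\kappa e^{-Cm}$. Now suppose that

$$
D_0\ge2m\qquad\text{or}\qquad\kappa\ge\omega^{D_0/2}. \tag{11}
$$

In the second case, the order is at most $D_0/2+C/Y\le D_0$. In either case, it is at most $\min\{D_0,2m\}$.

**Step 4: Eliminate the variables.** For $1\le D\le D_0$ we have $\log(DY)\le2^p\log Y$. When also $D\le 2m$, Lemma A.1 therefore turns order $D$ into order at most $\frac12\sqrt{D/Y_1}$. In particular, it turns order $\min\{D_{u-1},2m\}$ at scale $\omega^u$ into order at most $\frac12\min\{D_u,2m\}$ at scale $\omega^{u+1}$.

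Apply it for $u=1,\dots,p$. Since $D_p=1$, we obtain $t\in[-b,b]^p$ for which $g_t\not\equiv0$ and

$$
\|g_t\|_{\omega^{n-1}}\le\omega^{-1/2}\|g_t\|_{\omega^n}.
$$

Let $z_*$ be the zero in (10). The maximum principle applied to $g_t(z)/(z-z_*)$ gives

$$
\|g_t\|_{\omega^n}\le\frac{2\omega}{1-\omega}\|g_t\|_{\omega^{n-1}}.
$$

These two inequalities contradict each other for small $\omega$.

So (11) is impossible when $\kappa>0$. Therefore $\kappa<\omega^{D_0/2}$ always, and $\kappa=0$ if $D_0\ge2m$. Since $D_0\ge c(X/\log^2X)^d$ and $\omega\le\varepsilon^{1/(2n)}$, the theorem follows from (9). ∎

### B.2 Proof of Corollary 4.2

Fix integers $1\le q_u\le q_0$ for $u\le p$. Theorem 4.1 also holds, with constants depending on $q_0$, under the condition

$$
|\alpha_u-(q_u-\omega^u)/q_0|\le\varepsilon\qquad(u\le p). \tag{12}
$$

To see this, use $t_u=a_u/q_0$ and $z=a_n+\sum_{u\le p}q_ut_u$ in Step 2. The frequencies in $t_u$ become the integers $q_0s_u-q_us_n$, of modulus at most $q_0m$. For $|t|\le b/q_0$, we still have $|z-\theta/w_n-\sum_u\omega^ut_u|\le p\varepsilon$. The proof then applies with $q_0m$ and $b/q_0$ in place of $m$ and $b$.

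Put $\varepsilon_m=\exp(-m^{1+1/d}\log^3m)$. For this accuracy, $(X/\log^2X)^d/m\to\infty$. So for large $m$, we have $N_w(\varepsilon_m,m)=\infty$ throughout the box (12). These boxes converge to the rational point $(q_u/q_0)_{u\le p}$.

Since the types may be reordered, for each $m_1$ the open set

$$
\bigcup_{m\ge m_1}\operatorname{int}\{w:N_w(\varepsilon_m,m)=\infty\}
$$

has every rational weight vector in its closure, and is therefore dense. Intersect over $m_1$ and apply Baire's theorem. ∎

### B.3 Proof of Theorem 5.1

Set

$$
R=X^{d+2},\qquad J=\lceil\log_2R\rceil,\qquad r=\Big\lfloor\frac m{4(J+1)}\Big\rfloor,\qquad c_0=\frac12\log\frac{B^2+4\pi^2}{B^2+1},
$$

$$
\mu=c_0r/2,\qquad \eta=\varepsilon^5,\qquad T=\log(1/\eta),\qquad A=2T/\mu.
$$

The hypotheses give $\mu=\Theta(m/\log X)$ and $1\le A=O(X\log X)$. Taking the constant in the theorem large enough, $r$ and $\mu$ exceed any required constant. Moreover, the size $M=O(A^d)$ supplied by Lemma A.2 satisfies

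$$
MA\le R,\qquad M\le m/2,\qquad M\log R\le c\mu, \tag{13}
$$

where $c$ can be made as small as needed.

**Step 1: Choose $\varphi$.** Let $\varphi$ be the density of a sum of independent variables, of which $r2^j$ are uniform on $[-2^{-j},2^{-j}]$, for $j=0,\dots,J$. It is continuous, at most $1$, and supported in $[-m_0,m_0]$. With $\operatorname{sh}(\xi)=\sinh(\xi)/\xi$, its Laplace transform is

$$
G_1(\xi)=\int\varphi(v)e^{\xi v}\,dv=\prod_{j=0}^J\operatorname{sh}(\xi/2^j)^{r2^j}.
$$

For real $|t|\le B$ and real $v$, we have $|\operatorname{sh}(t+\mathrm iv)|\le\operatorname{sh}(t)$. When $|v|\ge2\pi$, the identity $|\sinh(t+\mathrm iv)|^2=\sinh^2t+\sin^2v$ gives

$$
\frac{|\operatorname{sh}(t+\mathrm iv)|^2}{\operatorname{sh}(t)^2}\le\frac{B^2+1}{B^2+v^2}\le e^{-2c_0}.
$$

At $\xi=t+2\pi\mathrm ik$ with $k\in\mathbb Z\setminus\{0\}$, this applies to every factor with $2^j\le|k|$. There are at least $r\min\{|k|,R\}$ such factors. Using the middle bound for two of the factors with $j=0$, we get

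$$
|G_1(t+2\pi\mathrm ik)|\le Ck^{-2}e^{-2\mu\min\{|k|,R\}}G_1(t).
$$

Let $G(t)=\prod_{u\le p}G_1(t_u)$. Since $\min\{|k|,R\}\le\sum_u\min\{|k_u|,R\}$, every $t\in[-B,B]^p$ satisfies

$$
\sum_{k\in\mathbb Z^p\setminus\{0\}}|G(t+2\pi\mathrm ik)|\,e^{\mu\min\{|k|,R\}}\le\big((1+Ce^{-\mu})^p-1\big)G(t)\le\tfrac12G(t). \tag{14}
$$

**Step 2: Describe the clusters by subgroups.** Let $v(k)=-\log\operatorname{dist}(\alpha\cdot k,\mathbb Z)\in(0,\infty]$. For $\nu\in[0,T]$, let $V_\nu\subseteq\mathbb R^{p+1}$ be the real span of the integer vectors $(k,j)$ with

$$
|k|\le2R,\qquad|\alpha\cdot k-j|\le e^{-\nu}.
$$

Define the subgroup

$$
\Lambda(\nu)=\{k\in\mathbb Z^p:(k,j)\in V_\nu\text{ for some }j\in\mathbb Z\}.
$$

The spaces $V_\nu$ are nested. Hence these subgroups form a chain with at most $p+2$ distinct members, from $\Lambda(T)$ up to $\Lambda(0)=\mathbb Z^p$. For $|k|\le2R$, we claim

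$$
v(k)\ge\nu\ \Longrightarrow\ k\in\Lambda(\nu)\ \Longrightarrow\ v(k)\ge\nu-C\log R. \tag{15}
$$

The first implication holds by definition. For the second, take an integer vector $(k,j)\in V_\nu$ and choose a basis of $V_\nu$ from its spanning vectors. These have integer entries of size $O(R)$.

- If $(0,1)\in V_\nu$, Cramer's rule expresses it in this basis with coefficients of size $R^{O(1)}$. Then $1\le R^{O(1)}e^{-\nu}$, so $\nu=O(\log R)$ and the implication is trivial.
- Otherwise, dropping the last coordinate is injective on $V_\nu$. Cramer's rule on the first $p$ coordinates expresses $(k,j)$ with coefficients of size $R^{O(1)}$. Thus $|\alpha\cdot k-j|\le R^{O(1)}e^{-\nu}$.

This proves (15). It follows that, for $\tau\in[0,T]$ and $|k|\le2R$,

$$
\min\{v(k),\tau\}\le\int_0^\tau\mathbf 1\{k\in\Lambda(\nu)\}\,d\nu\le\min\{v(k),\tau\}+C\log R. \tag{16}
$$

**Step 3: Choose $\Psi$.** Apply Lemma A.2 to this chain and $A$, obtaining $\mathcal K$ of size $M$. Every nonzero $k\in\mathcal K$ has $|k|\le R$ and lies outside $\Lambda(T)$. By (15), it has $v(k)<T$, so $|1-\zeta_k|\ge4\eta$. Define

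$$
\ell(z)=\prod_{k\in\mathcal K,\ k\ne0}\frac{z-\zeta_k}{1-\zeta_k},\qquad \Psi(z)=(z-1)\ell(z).
$$

Since $\mathcal K=-\mathcal K$, the polynomial $\Psi$ is real of degree $M$, and $\ell(z)>0$ for $z>0$. For such $z$,

$$
|z-\zeta_k|^2=(z-1)^2+z|1-\zeta_k|^2\ge\tfrac14(1+z)^2|1-\zeta_k|^2. \tag{17}
$$

In particular, $\ell(z)\ge2^{-M}$.

We claim that for $z\in[e^{-2Bn},e^{2Bn}]$ and $k\ne0$,

$$
|\Psi(z\zeta_k)|\le e^{\mu\min\{|k|,R\}}\big(|\Psi(z)|+\eta\big). \tag{18}
$$

Define $\tau\in[0,T]$ by $e^{-\tau}=\min\{1,\max\{|z-1|,\eta\}\}$, and put

$$
\Phi(k)=\sum_{k'\in\mathcal K}\min\{v(k'-k),\tau\}.
$$

For $|k|\le R$, (16) and property 3 of Lemma A.2 give

$$
\Phi(k)\ge\int_0^\tau\mathcal K(k+\Lambda(\nu))\,d\nu-CM\log R\ge\Phi(0)-T|k|/A-CM\log R.
$$

For $|k|>R$, we have $\Phi(k)\ge0\ge\Phi(0)-TM\ge\Phi(0)-TR/A$. Since $T/A=\mu/2$, both cases give

$$
\Phi(k)\ge\Phi(0)-\tfrac\mu2\min\{|k|,R\}-CM\log R. \tag{19}
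$$

The identity in (17) shows that $|z-\zeta_{k'}|\le Ce^{-\min\{v(k'),\tau\}}$ for every $k'$. When $v(k')<T$, the reverse inequality also holds up to a constant. Therefore

$$
\prod_{k'\in\mathcal K}|z\zeta_k-\zeta_{k'}|\le C^Me^{-\Phi(k)},\qquad e^{-\Phi(0)}\le C^Me^{-\tau}\prod_{k'\in\mathcal K,\ k'\ne0}|z-\zeta_{k'}|.
$$

Combining these with (19) gives

$$
|\Psi(z\zeta_k)|\le R^{CM}e^{\frac\mu2\min\{|k|,R\}}\,e^{-\tau}\ell(z).
$$

If $|z-1|\ge\eta$, then $e^{-\tau}\ell(z)\le|\Psi(z)|$. Otherwise, $e^{-\tau}=\eta$ and $\ell(z)\le2^M$. By (13), $2^MR^{CM}\le e^{\mu/2}$. This proves (18).

**Step 4: Bound the expected loss.** Use these $\varphi$ and $\Psi$ in (2). Fix a profile $a$ and $h\in[-B,B]$. Write

$$
\mathcal L_a(h)=\mathbb E_a\,l(S,h),\qquad t=(a_1,\dots,a_p),\qquad z=e^{(\theta-h)/w_n}.
$$

Note that $s\cdot a=\sum_{u\le p}(s_u-\alpha_us_n)t_u+s_n\theta/w_n$. For $0\le s_n\le M\le m/2$, every integer $s_u$ with $\varphi(s_u-m_0-\alpha_us_n)\ne0$ lies in $[0,m]$. Thus (1) gives

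$$
\mathcal L_a'(h)=-\frac{e^{m_0\sum_ut_u}}{Z(a)}\sum_{j=0}^M\psi_jz^j\prod_{u\le p}\ \sum_{i\in\mathbb Z}\varphi(i-\alpha_uj)\,e^{(i-\alpha_uj)t_u}.
$$

Poisson summation applies because $\varphi$ is continuous with compact support and the transformed series converges absolutely, by Step 1. It yields

$$
\mathcal L_a'(h)=-W(a)\sum_{k\in\mathbb Z^p}\frac{G(t+2\pi\mathrm ik)}{G(t)}\,\Psi(z\zeta_k),\qquad W(a):=\frac{e^{m_0\sum_ut_u}G(t)}{Z(a)}.
$$

Here $e^{-Cm}\le W(a)\le e^{Cm}$. The term $k=0$ is $\Psi(z)$, which has the sign of $\theta-h$. By (14) and (18), the other terms total at most $\frac12(|\Psi(z)|+\eta)$ in modulus. Since $|\Psi(z)|\ge c2^{-M}|h-\theta|$,

$$
\operatorname{sign}(h-\theta)\,\mathcal L_a'(h)\ge\tfrac12W(a)\big(|\Psi(z)|-\eta\big)\ge e^{-Cm}|h-\theta|-e^{Cm}\eta.
$$

Integrate from $\theta$ to $h$. As $e^{Cm}=\varepsilon^{-C/X}$ and $X$ is large, we obtain

$$
\mathcal L_a(h)-\mathcal L_a(\theta)\ge\varepsilon(h-\theta)^2-\varepsilon^4. \tag{20}
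$$

**Step 5: Pass to samples.** The coefficients of $\Psi$ have modulus at most $(2/\eta)^M$. Hence $|l(s,h)|\le e^{Cm}(2/\eta)^M\le\varepsilon^{-CM}$ for $|h|\le B$.

By Hoeffding's inequality and a union bound, $\varepsilon^{-CM}\log(2|\mathcal H|/\delta)$ samples, with a larger $C$, ensure the following with probability at least $1-\delta$. For every $h\in\mathcal H$, the empirical mean of $l(S,h(x))-l(S,\theta(x))$ is within $\varepsilon^4$ of its expectation.

Since $\theta\in\mathcal H$, this empirical mean is nonpositive for a minimizer $\hat h$. Averaging (20) over $x$ gives $\varepsilon\|\hat h-\theta\|_2^2\le2\varepsilon^4$, so $\|\hat h-\theta\|_2\le\varepsilon$. Finally, $M=O((X\log X)^d)$. ∎

### B.4 Proof of Corollary 5.2

A learner can ignore labels, so $N^*(\varepsilon,m)$ is nonincreasing in $m$. Write $L=\log(1/\varepsilon)$.

For part 1, suppose $m=\Omega(L)$. Discard labels if necessary so that $X$ lies between two sufficiently large constants. Theorem 5.1 then gives a polynomial bound for small $\varepsilon$. If instead $X$ is unbounded as $\varepsilon\to0$, Theorem 4.1 shows that $\log N^*/L$ is unbounded.

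For part 2, Theorem 4.1 gives $N^*=\infty$ whenever

$$
m\le c\,(L/\log^2L)^{d/(d+1)}.
$$

Theorem 5.1 gives $N^*<\infty$ at

$$
m=\big\lceil C\,L^{d/(d+1)}(\log L)^{(d+2)/(d+1)}\big\rceil.
$$

Both values are within a factor $O(\log^2L)$ of $L^{d/(d+1)}$, and $d/(d+1)=1-2^{1-n}$. ∎
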